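# Tight Bounds on the Number of Optionality Multipliers for Release Management with Fixed Costs and Submodular Revenues

Claude

*Autonomous unpublished manuscript*

We study a release manager who pays a fixed cost for each new version of her product while random shocks erode her revenues. Adelman and Mancini bound her optimal profit with a linear program that assigns one optionality multiplier to each set of undeveloped features. We ask how much this bound improves with $K$ further multipliers, each attached to an arbitrary function of market intensity. For submodular revenues, the answer depends on the market through $\kappa=(\beta+\lambda)/\gamma$, where $\beta$ is the discount rate, $\lambda$ the shock rate, and $\gamma$ their modified discount factor. In every market, the worst-case ratio of their bound to the optimal profit is exactly $\kappa$, and the worst-case share of that profit earned by their policy is exactly $1/\kappa$. With $K\ge1$ further multipliers, the best attainable worst-case ratio is $\Theta(1+(\ln\kappa)/K)$, again in every market. The upper bound uses explicit functions that depend only on the market. The lower bound holds even for functions tailored to the instance, and already for additive revenues with superadditive development times. Without submodularity, no fixed $K$ gives a finite worst-case ratio.

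*Key words:* release management; approximate linear programming; basis functions; semi-Markov decision processes; lower bounds

## 1. Introduction

A firm that pays for every release must ask whether the next version will recover its cost. As the market deteriorates, the answer changes at different times for different releases. A release with a wide margin survives many shocks, whereas one with a thin margin may not survive the first. The aim of this paper is to measure how rich a value function approximation must be to account for these differences.

Our starting point is the model of Adelman and Mancini (2014). Without fixed costs, they show that the value function equals the value of the current product times an *optionality multiplier* that ignores the market. With fixed costs, they keep this form as an approximation and choose the multipliers by linear programming. The program yields an upper bound on profit and a policy, which came within 3.5% of the bound in their trials. They give no worst-case guarantee for either.

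The natural way to enrich their approximation is to add $K$ functions of market intensity, each with its own multiplier for every feature set. We call the ratio of the resulting bound to the optimal profit the *gap*. Table 1 gives the worst-case gap when revenues are submodular and development times are arbitrary.

| Approximation | Any fixed market | All markets, at most $n$ features |
|---|---|---|
| One multiplier | exactly $\kappa$ | exactly $n$ |
| Best $K\ge1$ further multipliers | $\Theta(1+(\ln\kappa)/K)$ | $\Theta(1+(\ln n)/K)$ |

*Table 1. Supremum of the gap under submodular revenues. The implied constants are absolute.*

One further multiplier therefore reduces the worst-case gap from $\kappa$ to order $\ln\kappa$. After that, progress is slow: order $\ln\kappa$ multipliers are necessary and sufficient for a gap that stays bounded as $\kappa$ grows.

For the upper bound, we observe that every power of the revenue level has its own modified discount factor. Each profitable release is matched with one of these powers, and our basis functions average the powers over bands of discount factors.

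For the lower bound, we construct an instance with about $\log_2\kappa$ product lines, each of which earns much of its profit on its own time scale. Shared features prevent the manager from exploiting more than one line. The linear program must account for all of them, and a rank argument shows that no small basis can do so. The instance has additive revenues and superadditive development times. Without fixed costs, this is the case that Adelman and Mancini solve by sorting an index.

We review related work in §2, state the model in §3, and collect assumptions and estimates in §4. Section 5 analyzes the original approximation. The upper and lower bounds for additional multipliers appear in §6 and §7, and §8 discusses limitations.

## 2. Literature Review

The closest work is Adelman and Mancini (2014), from which we take the model, the modified discount factor, the linear program, and the approximate policy. Their results without fixed costs rest on the theory of quasi-open-loop policies in Adelman and Mancini (2016). We know of no published result on the number of basis functions that this model requires.

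Approximate linear programming originates with Schweitzer and Seidmann (1985). De Farias and Van Roy (2003) bound its error in terms of how well a given basis approximates the value function. We instead optimize over the basis and determine the order of the resulting error. Related stochastic sequencing models charge for selecting unreliable jobs (Agnetis et al. 2025) or for inspecting batches of boxes (Dughmi et al. 2026).

We borrow several techniques. Comparing a linear programming bound with a simple policy, with small and large items treated separately, is familiar from the stochastic knapsack problem (Dean et al. 2008). Extracting a plan from a random path of a decision tree follows Gupta et al. (2017), and random thinning is standard in contention resolution (Chekuri et al. 2014). An atom combined with a log-uniform density is the usual source of logarithmic guarantees in robust pricing (Eren and Maglaras 2010). The trace bound on rank in §7 goes back to Fan and Hoffman (1954). Our contributions are the basis built from modified discount factors, the recursion that supplies its multipliers, and the instances that establish tightness.

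## 3. Semi-Markov Decision Process Formulation

### 3.1. Description

Let $F$ be a set of $n$ available features, and let $S\subseteq F$ denote those already released. Revenue accrues at rate $Y(t)g(S)$ and is discounted at rate $\beta>0$. The *revenue level* $Y$ starts at $1$. At each event of a Poisson process of rate $\lambda>0$, it is multiplied by an independent copy of a random variable $\vartheta\in(0,1)$.

This is specification (9) of Adelman and Mancini (2014), in which intensity $x$ corresponds to the level $y=(x_0/x)^\alpha$. Functions of intensity and functions of $y$ are thus interchangeable. Shocks that leave revenue unchanged are deleted and do not count toward $\lambda$. A *market* consists of $\beta$, $\lambda$, and the law of $\vartheta$. We write
$$\gamma:=\beta+\lambda(1-E\vartheta),\qquad \kappa:=\frac{\beta+\lambda}{\gamma}>1 .$$

At each decision epoch, the manager may wait for $\omega>0$ units of time. Alternatively, she may pay $c>0$ and develop a nonempty bundle $\phi\subseteq F\setminus S$, which is released after an uninterrupted time $\tau(\phi)\ge\omega$. The function $g$ is positive and strictly increasing. An *instance* consists of $F$, $g$, $\tau$, $\omega$, and $c$.

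Put $z_0:=g(\emptyset)/\gamma$ and $z(S):=(g(S)-g(\emptyset))/\gamma$. The *gross value* and the *margin* of a release $(S,\phi)$ are
$$a(S,\phi):=e^{-\gamma\tau(\phi)}\,[z(S\cup\phi)-z(S)],\qquad m(S,\phi):=a(S,\phi)-c .$$

Suppose that the $i$th release of a policy starts at $s_i$, ends at $s_i'$, has gross value $a_i$, and increases $z$ by $\Delta_i$. Since $E[e^{-\beta t}Y(t)]=e^{-\gamma t}$, the policy's expected profit is $z_0$ plus its *gain*
$$E\sum_i\left[e^{-\beta s_i'}Y(s_i')\Delta_i-ce^{-\beta s_i}\right]=E\sum_i e^{-\beta s_i}\left[a_iY(s_i)-c\right].\tag{1}$$
We call the terms of the last sum *rewards*. Let $W^*$ be the supremum of the gain over all policies, including randomized and history-dependent ones, and let $V^*:=z_0+W^*$.

### 3.2. The Approximate Linear Program

Define $P_tf(y):=e^{-\beta t}E f(yY(t))$. Substitute $v(y,S)=y(z_0+z(S))+w(y,S)$ into the linear program of Adelman and Mancini (2014, §6.1). Its constraints become, for all $y\in(0,1]$, all $S$, and all nonempty $\phi\subseteq F\setminus S$,
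$$w(y,S)\ge a(S,\phi)y-c+P_{\tau(\phi)}w(\cdot,S\cup\phi)(y),\tag{2}$$
$$w(y,S)\ge P_\omega w(\cdot,S)(y).\tag{3}$$
Every bounded measurable solution satisfies $z_0+w(1,\emptyset)\ge V^*$, by their Proposition 12. Iterating (3) shows that it also satisfies $w\ge0$.

A *basis of size $K$* is a list $\Psi=(\psi_1,\dots,\psi_K)$ of bounded measurable functions on $(0,1]$. Let $U_\Psi$ be the infimum of $z_0+w(1,\emptyset)$ over the solutions of (2)–(3) of the form
$$w(y,S)=\Theta_0(S)\,y+\sum_{k=1}^K\Theta_k(S)\,\psi_k(y).\tag{4}$$
The multipliers $\Theta_k(S)$ are arbitrary real numbers, and the gap is $U_\Psi/V^*$. The case $K=0$ is the original approximation, whose value we denote by $U_0$.

## 4. Assumptions and Basic Estimates

### 4.1. Revenues

Except in Proposition 7, we impose the following condition.

**Assumption 1.** The function $z$ is submodular.

It implies that $m(S,\phi)\le m(\emptyset,\phi)\le W^*$ for every release. Our upper bounds place no further restriction on $\tau$. In our examples $\tau$ is *superadditive*, meaning that $\tau(\phi\cup\phi')\ge\tau(\phi)+\tau(\phi')$ for disjoint nonempty bundles.

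### 4.2. A Family of Modified Discount Factors

For $p\ge0$, let $\Gamma(p):=\beta+\lambda(1-E\vartheta^p)$. Conditioning on the number of shocks gives
$$P_t\,y^p=e^{-\Gamma(p)t}\,y^p.\tag{5}$$
The function $\Gamma$ is continuous, strictly increasing, and concave, with $\Gamma(0)>0$. Hence $\Gamma(kp)\le k\Gamma(p)$ for $k\ge1$. It maps $[1,\infty)$ onto $[\gamma,\beta+\lambda)$.

A release with margin $m>0$ has *exponent* $p:=a/m=1+c/m$ and *rate* $\rho:=\Gamma(p)$. The next result shows that $1/\rho$ is the time scale on which its profit disappears. Throughout, $C:=e/(e-1)<1.6$, so that
$$C(1-e^{-x})\ge\min\{1,x\}\qquad\text{for all }x\ge0.\tag{6}$$

**Proposition 1.** *Let $m>0$, $a=c+m$, $p=a/m$, $\rho=\Gamma(p)$, and $r(y)=(ay-c)^+$.*

*(i) For all $y\in(0,1]$, $r(y)\le my^p$.*

*(ii) For all $t\ge0$, $P_tr(1)\ge m(1-C\rho t)$.*

*(iii) Consider releases made from some decision epoch onward, each with gross value at most $a$ and duration at least $t>0$. Given the history at that epoch, their expected total reward is at most $m/(1-e^{-\rho t})$.*

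*Proof.* With $x=p(1-y)$, we have $r(y)=m(1-\min\{1,x\})$. Part (i) is Bernoulli's inequality.

Since $y^p\le e^{-x}$, (6) gives $r(y)\ge m(1-C+Cy^p)$. By (5),
$$P_tr(1)\ge m\left[(1-C)e^{-\beta t}+Ce^{-\rho t}\right]\ge m\left[1-C+Ce^{-\rho t}\right]\ge m(1-C\rho t).$$

For (iii), let $s$ be the epoch and number the releases $i=0,1,\dots$. Release $i$ starts no earlier than $s+it$. Because $Y$ is nonincreasing, part (i) bounds its reward by $me^{-\beta it}(Y(s+it)/Y(s))^p$. This has conditional mean $me^{-\rho it}$, and we sum over $i$. $\square$

## 5. The Case with One Multiplier

For $y\in(0,1]$, define
$$A_y(S):=\max\Big\{0,\ \max_{\emptyset\ne\phi\subseteq F\setminus S}\big[a(S,\phi)y-c+e^{-\gamma\tau(\phi)}A_y(S\cup\phi)\big]\Big\}.\tag{7}$$
Proposition 15 of Adelman and Mancini (2014) reduces their program to the constraints at $y=1$, so $U_0=z_0+A_1(\emptyset)$.

Their policy re-solves this program at each epoch. If the program has several optimal solutions, we use the componentwise smallest, which is given by (7). In state $(y,S)$, the policy then selects a bundle attaining $A_y(S)$, and it can wait only if $A_y(S)=0$. Let $V_\Theta$ be its expected profit.

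**Theorem 1.**

*(i) Under Assumption 1, $U_0\le\kappa V_\Theta\le\kappa V^*$ and $U_0\le nV^*$.*

*(ii) In every market, each of $U_0/V^*$ and $V^*/V_\Theta$ has supremum $\kappa$ over instances with additive $z$ and superadditive $\tau$. Over all markets and all such instances with $n$ features, $U_0/V^*$ has supremum $n$.*

*Proof.* We prove (i) here and (ii) in Appendix A. The quantity $A_1(\emptyset)$ is a discounted sum of at most $n$ margins, each at most $W^*$. Hence $U_0\le nV^*$.

A sequence of bundles available at $S'\supseteq S$ is also available at $S$, where submodularity makes its gross values no smaller. Thus $A_y(S)\ge A_y(S')$. If the policy moves from $S$ to $S'$ at level $y$, and $x=e^{-\gamma\tau(\phi)}$, then
$$ay-c=A_y(S)-xA_y(S')\ge(1-x)A_y(S')\ge0.\tag{8}$$
All of the policy's rewards are therefore nonnegative.

Let $G(S)$ be its gain from state $(1,S)$. We show by backward induction that $\kappa G(S)\ge A_1(S)$. This is clear if $A_1(S)=0$. Otherwise the policy makes a release with some margin $m$. Counting later rewards only when no shock occurs during this release gives $G(S)\ge m+x^\kappa G(S')$. By induction, (8), and Bernoulli's inequality,
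$$\kappa G(S)\ge m+\left[(\kappa-1)(1-x)+x^\kappa\right]A_1(S')\ge m+xA_1(S')=A_1(S).\qquad\square$$

The original program discounts every future margin at rate $\gamma$. A thin margin disappears at the first shock, so its appropriate rate is close to $\beta+\lambda$. Theorem 1 says that this discrepancy accounts for the entire worst-case loss.

## 6. The Case with Additional Multipliers

We now construct a basis that distinguishes among the rates between $\gamma$ and $\beta+\lambda$.

**Theorem 2.** *For every market and every $K\ge1$, there is a basis $\Psi$ of size $K$, depending only on the market and $K$, such that every instance satisfying Assumption 1 has*
$$U_\Psi\le\Big(265+132\,\frac{\ln\kappa}{K}\Big)V^*.$$
*If the basis may also depend on the instance, the same bound holds with $n$ in place of $\kappa$.*

### 6.1. A Value Function Approximation

Let $\bar m$ be the largest margin. We may assume $\bar m>0$, since otherwise $w=0$ is feasible. We use one of two parameter choices:
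$$(\mu,\nu_0,R)=(0,\gamma,\kappa)\qquad\text{or}\qquad(\mu,\nu_0,R)=\big(\bar m/n,\ \Gamma(1+c/\bar m),\ n\big).\tag{9}$$
In both cases $\mu n\le W^*$. Call a release *major* if $m>\mu$. Every major release has $\nu_0\le\rho<R\nu_0$. For the second choice, this holds because its exponent lies in $[p_0,np_0)$, where $p_0=1+c/\bar m$.

Let $\delta:=\max\{1,(\ln R)/K\}$ and $\nu_k:=\nu_0e^{k\delta}$. Define $f_\rho(y):=y^{\Gamma^{-1}(\rho)}$ for $\gamma\le\rho<\beta+\lambda$, and $f_\rho:=0$ for $\rho\ge\beta+\lambda$. Then $f_\rho$ is nonincreasing in $\rho$, and $P_tf_\rho=e^{-\rho t}f_\rho$. Our basis is
$$\psi_k:=f_{\nu_{k-1}}+\int_{\nu_{k-1}}^{\nu_k}f_\rho\,\frac{d\rho}{\rho},\qquad k=1,\dots,K.\tag{10}$$
With $\psi_{K+1}:=0$, we have $1+\delta\ge\psi_1\ge\dots\ge\psi_{K+1}$.

**Proposition 2.** *For $t\ge0$ and $\nu_{k-1}\le\rho\le\nu_k$,*
$$C(\psi_k-P_t\psi_k)\ge\min\{1,\nu_{k-1}t\}\,\psi_k,\tag{11}$$
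$$C(\psi_k-P_t\psi_k)\ge\min\{1,\rho t\}\,f_\rho.\tag{12}$$

*Proof.* Every component of $\psi_k$ decays at rate at least $\nu_{k-1}$, so (6) gives (11).

For (12), discard the components with rates above $\rho$. A rate $\rho'\le\rho$ satisfies $f_{\rho'}\ge f_\rho$ and, by concavity, $1-e^{-\rho't}\ge(\rho'/\rho)(1-e^{-\rho t})$. Therefore
$$\psi_k-P_t\psi_k\ge(1-e^{-\rho t})f_\rho\left[\frac{\nu_{k-1}}{\rho}+\int_{\nu_{k-1}}^{\rho}\frac{d\rho'}{\rho}\right]=(1-e^{-\rho t})f_\rho ,$$
and (6) applies again. $\square$

We obtain the multipliers from a finite recursion. To a major release with rate $\rho$ and duration $\tau$, assign three numbers:

- its *class* $b\in\{1,\dots,K\}$, defined by $\nu_{b-1}\le\rho<\nu_b$;
- its *hazard* $q:=\min\{1,\rho\tau\}$;
- its *floor* $d$, the smallest $k\in\{1,\dots,b\}$ such that $k=b$ or $\nu_{k-1}\tau\ge1$.

For $k=0,\dots,K$, let $H_k(S)$ be the largest of $0$, the values $H_k(S\cup\phi)$ over nonempty $\phi\subseteq F\setminus S$, and the values
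$$m+(1-q)H_k(S\cup\phi)+qH_{d-1}(S\cup\phi)\tag{13}$$
over major releases $(S,\phi)$ of class $b\le k$. By definition, $H_k(S)$ is nonincreasing in $S$. Backward induction shows that $H_0=0$ and that $D_k(S):=H_k(S)-H_{k-1}(S)\ge0$.

**Proposition 3.** *The following function satisfies (2) and (3):*
$$w(y,S):=\mu(n-|S|)\,y+C\sum_{k=1}^KD_k(S)\psi_k(y).$$

*Proof.* Constraint (3) holds because all coefficients are nonnegative and $P_\omega$ does not increase $y$ or any $\psi_k$.

For (2), fix a release of duration $\tau$ from $S$ to $S'$, and fix $y$. Summation by parts gives
$$w(y,S)-P_\tau w(\cdot,S')(y)\ge\mu y+CX+CZ,$$
where
$$X:=\sum_k[H_k(S)-H_k(S')](\psi_k-\psi_{k+1}),\qquad Z:=\sum_kD_k(S')(\psi_k-P_\tau\psi_k).$$
Every term of these sums is nonnegative. If the release is not major, then $ay-c\le my\le\mu y$ and we are done.

Suppose it is major. For $k\ge b$, (13) gives $H_k(S)-H_k(S')\ge m-q\sum_{i=d}^kD_i(S')$. Hence
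$$X\ge m\psi_b-q\sum_{i=d}^KD_i(S')\psi_{\max\{i,b\}}.\tag{14}$$
Let $\theta:=f_\rho(y)/\psi_b(y)\in(0,1]$. We claim that
$$C(\psi_i-P_\tau\psi_i)\ge\theta q\,\psi_{\max\{i,b\}}\qquad\text{for }d\le i\le K.\tag{15}$$
For $i>b$, this follows from (11) and $\nu_{i-1}\ge\rho$. For $i=b$, it is (12). For $d\le i<b$, it follows from (11), because $\nu_{i-1}\tau\ge1$ and $\psi_i\ge\psi_b$.

Since $X\ge0$, (14) and (15) yield
$$CX+CZ\ge\theta X+CZ\ge\theta m\psi_b=mf_\rho(y)\ge ay-c,$$
where the last step is Proposition 1(i). $\square$

The recursion has $O(K3^n)$ terms and does not involve $y$. Like the original program, it gives a bound without discretizing the market.

### 6.2. Comparison to Feasible Policies

It remains to compare $H_K(\emptyset)$ with $W^*$. A *chain* is a sequence of disjoint bundles released in order, starting from $\emptyset$. Each member $j$ has the increment $\Delta_j$, gross value $a_j$, margin $m_j$, and duration $\tau_j$ that correspond to its position in the chain.

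**Proposition 4.** *Let $J$ be a set of members of a chain, with positive margins and with rates $\rho_j$. Let $B\ge1$. Suppose that $J$ has an ordering $\prec$ such that $\rho_j\sum_{i\in J,\,i\prec j}\tau_i\le B$ for all $j\in J$. Then*
$$\sum_{j\in J}m_j\le4CB\,W^*.$$

*Proof.* The manager retains each member of $J$ independently with probability $\eta=1/(2CB)$. She considers the retained bundles in the order $\prec$. When she reaches bundle $j$, at some time $s_j$, she develops it if $a_jY(s_j)>c$ and otherwise discards it immediately.

By submodularity, the union of any subcollection of the chain has $z$-value at least the sum of its $\Delta_j$. The partial sums of her actual increments therefore dominate the corresponding partial sums of the $\Delta_j$. The weights $e^{-\beta t}Y(t)$ in (1) are nonnegative and nonincreasing on every path. Summation by parts thus shows that replacing her actual increments by the $\Delta_j$ cannot increase her gain. Consequently
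$$W^*\ge E\sum_{j\text{ retained}}e^{-\beta s_j}(a_jY(s_j)-c)^+ .$$

Let $t_j$ be the total duration of the retained bundles preceding $j$. Since $s_j\le t_j$, we may replace $s_j$ by $t_j$ in this lower bound. The variable $t_j$ is independent of the market and of whether $j$ is retained, and $\rho_jEt_j\le\eta B$. Proposition 1(ii) gives
$$W^*\ge\eta(1-C\eta B)\sum_{j\in J}m_j=\frac{1}{4CB}\sum_{j\in J}m_j.\qquad\square$$

**Proposition 5.** $H_K(\emptyset)\le82\,W^*$.

*Proof.* The recursion describes a finite game with a counter $k$, initially $K$. The player may stop, add a bundle without payment, or make a *paid* major release of class at most $k$. A paid release earns $m$. With probability $q$ it also causes a *strike*, which lowers the counter to $d-1$. Optimal play produces a random chain whose paid margins have expected sum $H_K(\emptyset)$. Call a paid release *short* if $\rho\tau<1$ and *long* otherwise.

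*Short releases.* For a short release $j$, let $Q_j$ be the total hazard of $j$ and all later short releases of its class. At most one of these releases causes a strike, because a strike closes the class permanently. Given the history at the moment $j$ is chosen, the mean of $Q_j$ equals the expected number of such strikes and so is at most $1$. Markov's inequality gives $Q_j\le2$ with conditional probability at least $1/2$.

The set $J$ of short releases with $Q_j\le2$ therefore carries at least half of the expected short margins. Within each class, the members of $J$ have total hazard at most $2$, as one sees by considering the earliest of them.

Order $J$ by nonincreasing rate, and let $j\in J$ have class $b$. Its predecessors in class $b$ contribute at most $2$ to $\rho_j\sum_{i\prec j}\tau_i$. Those in a class $k>b$ contribute at most $2\nu_b/\nu_{k-1}\le2e^{-(k-1-b)}$. Proposition 4 thus applies to every realization with $B=2+2C$. The expected short margins total at most $8C(2+2C)W^*$.

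*Long releases.* A long release always causes a strike, so successive long releases have strictly decreasing classes. Let $i$ be long with floor $d$, and let $j$ be the $u$th long release after it, where $u\ge2$. The class of $j$ is at most $d-u$. In particular $d\ge3$, and minimality of $d$ gives $\nu_{d-2}\tau_i<1$. Hence
$$\rho_j\tau_i\le\nu_{d-u}\tau_i\le e^{-(u-2)}.$$
Split the long releases into those in odd and even positions, keeping the order of play. Proposition 4 applies to each part with $B=1/(1-e^{-2})<1.2$. The long margins therefore total at most $8C(1.2)W^*$.

Adding the two bounds gives $H_K(\emptyset)\le8C(3.2+2C)W^*\le82W^*$. $\square$

*Proof of Theorem 2.* Propositions 3 and 5 give
$$U_\Psi-z_0\le\mu n+C(1+\delta)H_K(\emptyset)\le\big[1+132(1+\delta)\big]W^*.$$
Now use $\delta\le1+(\ln R)/K$ with each choice in (9). $\square$

## 7. A Lower Bound for Every Basis

One might hope to improve on (10) by fitting the basis to the instance or by using multipliers of both signs. The next result shows that neither changes the order of the worst-case gap.

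**Theorem 3.** *There is an absolute constant $\kappa_0$ with the following property. In every market with $\kappa\ge\kappa_0$, there is an instance with additive $z$ and superadditive $\tau$ such that, for every $K$ and every basis $\Psi$ of size $K$,*
$$U_\Psi\ge\frac{\ln\kappa}{7(K+1)}\,V^*.$$

Let $L$ be the largest integer with $2^LL^4\le\kappa$, so that $L=(1-o(1))\log_2\kappa$. We take $L$ large. All asymptotic terms below are uniform in the market, in $K$, and in $\Psi$.

### 7.1. Construction

*Time scales.* Set $c:=1/L$ and $z_0:=3c$. There are $L$ product lines. For line $j$, define
$$\rho_j:=(\beta+\lambda)2^{-j},\qquad p_j:=\Gamma^{-1}(\rho_j),\qquad m_j:=\frac{c}{p_j-1},\qquad a_j:=c+m_j.$$
We have $L^4\gamma\le\rho_j<\beta+\lambda$, so $p_j$ exists. Since $\Gamma(p)\le p\gamma$, it satisfies $p_j\ge L^4$. A release of gross value $a_j$ has rate $\rho_j$. Next let
$$t_j:=\frac1{4\rho_j},\qquad N_j:=\Big\lfloor\frac1{4m_j}\Big\rfloor,\qquad\tau_j:=\frac{t_j}{N_j},\qquad t_{L+1}:=2t_L .$$
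Then $t_{j+1}=2t_j$ and $m_j\le\rho_j\tau_j\le2m_j$.

*Features.* The function $z$ is additive, and we refer to $z(\phi)$ as the *weight* of $\phi$. Line $j$ consists of $n_j:=L^2N_j$ disjoint sets of features, called *modules*, each of weight $a_je^{\gamma\tau_j}$. Because $\gamma\tau_j\le2m_j/L^4$, this weight is at most $c+2m_j\le2c$.

Any two modules from different lines $i$ and $j$ share a block of weight $Lm_im_j$ that belongs to no other module. Since $n_im_i\le L^2/4$, the shared blocks in a module of line $j$ have total weight at most $L^4m_j/4\le c/2$. A private block supplies the remaining weight of each module. This fixes $z(F)$. We cut every block into features of weight at most $u:=c^2/(z(F)+c)$.

*Development times.* For a nonempty bundle $\phi$, let
$$\tau(\phi):=\begin{cases}\omega|\phi|,&z(\phi)\le c,\\ \tau_j-\omega|B\setminus\phi|,&z(\phi)>c\text{ and }\phi\text{ lies in a module }B\text{ of line }j,\\ T|\phi|,&\text{otherwise.}\end{cases}$$
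The module in the second case is unique, because two modules intersect in weight less than $c$. Call bundles of this second kind *productive*. Choose $T\ge\max_j\tau_j$ with $e^{-\gamma T}z(F)\le c$. Then only productive bundles can earn a positive reward.

The $\tau_j$ are rational multiples of $1/(\beta+\lambda)$, so there are arbitrarily small $\omega$ of which they are all integer multiples. Choose one so small that
$$n\omega\le\min_j\tau_j/L,\qquad(1-e^{-\gamma n\omega})z(F)\le c,\qquad e^{(\beta+\lambda)n\omega}\le1+1/L,\tag{16}$$
and so that every productive bundle of line $j$ has gross value at most $a_j$. The last requirement can be met because proper subsets of a module have strictly smaller weight.

To verify superadditivity, consider a union of two disjoint nonempty bundles.

- If the union has weight at most $c$, the times add exactly.
- If it is productive, at most one part is productive, because modules have weight at most $2c$. The times add exactly when one part is productive. When neither is, the inequality follows from $\omega|B|\le\tau_j$.
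- In the remaining case, it follows from the bound $\tau(\phi)\le T|\phi|$, which holds for all bundles.

### 7.2. The Optimal Profit

The shared blocks confine the manager almost entirely to one line.

**Proposition 6.** $V^*\le1+O(1/L)$.

*Proof.* Fix a policy and a sample path. Let $x_j$ be $m_j$ times the number of productive releases started so far in line $j$, and let $x:=\sum_jx_j$.

Each module supports at most one productive release. In line $j$, that release omits less than $2m_j$ of the module's weight. If two modules from different lines both support productive releases, every feature they share is omitted by at least one of the two. Hence $L\sum_{i<j}x_ix_j\le2x$. Since $\sum_{i<j}x_ix_j\ge\frac12x(x-\max_jx_j)$, at all times
$$x-\max_jx_j\le4/L.\tag{17}$$

Call a productive release in line $j$ *early* if $x_j\le4/L$ just before it starts. Its reward is at most $m_j$. By (17), early releases earn at most $8/L+\max_jm_j$ in total.

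Inequality (17) also shows that at most one line ever has $x_j>4/L$. All other productive releases belong to this line, whose identity is known when the first of them starts. They have gross value at most $a_j$ and duration at least $(1-1/L)\tau_j$. By Proposition 1(iii) and $\rho_j\tau_j\ge m_j$, their expected total reward is at most
$$\max_j\frac{m_j}{1-e^{-(1-1/L)m_j}}=1+O(1/L).$$
Adding $z_0=3/L$ completes the proof. $\square$

### 7.3. The Value of the Linear Program

*Proof of Theorem 3.* Let $w$ be any solution of (2)–(3) of the form (4), and put $U:=z_0+w(1,\emptyset)$.

*Step 1: $w(1,S)$ is bounded for every $S$.* Pack the features of $S$ greedily into bundles of weight at most $c$. All but the last have weight above $c-u$, so their fixed costs total at most
$$c+\frac{c\,z(S)}{c-u}\le z(S)+2c.$$
Their total duration is at most $n\omega$. Iterate (2) along these bundles. Since $w\ge0$, we may retain only the no-shock event in the final term, which gives
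$$w(1,\emptyset)\ge e^{-\gamma n\omega}z(S)-z(S)-2c+e^{-(\beta+\lambda)n\omega}w(1,S).$$
By (16) and $z_0=3c$,
$$w(1,S)\le(1+1/L)\,U\qquad\text{for all }S.\tag{18}$$

*Step 2: averaging along a line.* Let $S_{j,k}$ be the union of the first $k$ modules of line $j$, and define
$$\bar w_j:=\frac1{n_j}\sum_{k=0}^{n_j-1}w(\cdot,S_{j,k}),\qquad r_j(y):=(a_jy-c)^+.$$
Average (2) over the releases from $S_{j,k}$ to $S_{j,k+1}$, and drop the nonnegative term involving $S_{j,n_j}$. Wherever $a_jy\ge c$, this gives
$$\bar w_j-P_{\tau_j}\bar w_j\ge r_j-\frac1{n_j}P_{\tau_j}w(\cdot,\emptyset).\tag{19}$$
Elsewhere $r_j=0$, and (19) follows from (3) because $\tau_j$ is a multiple of $\omega$.

*Step 3: a nonnegative matrix of low rank.* Define the $L\times L$ matrix
$$M_{ji}:=P_{t_i}\bar w_j(1)-P_{t_{i+1}}\bar w_j(1).$$
All $t_i$ are multiples of $\omega$, so (3) makes every entry nonnegative. The sum of row $j$ telescopes and is at most $\bar w_j(1)$, which (18) bounds by $(1+1/L)U$. Every eigenvalue of $M$ therefore has modulus at most $(1+1/L)U$.

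Row $j$ is the image of $\bar w_j$ under a fixed linear map, and all $\bar w_j$ lie in the span of $y,\psi_1,\dots,\psi_K$. Thus $M$ has rank at most $K+1$, and hence at most $K+1$ nonzero eigenvalues counted with multiplicity. It follows that
$$\operatorname{tr}M\le(K+1)(1+1/L)\,U.\tag{20}$$

*Step 4: the diagonal is large.* Apply $P_{k\tau_j}$ to (19), evaluate at $y=1$, and sum over $k=N_j,\dots,2N_j-1$. The left side telescopes to $M_{jj}$. By (3), $P_{(k+1)\tau_j}w(\cdot,\emptyset)(1)\le U$. Proposition 1(ii) and $\rho_j\tau_j=1/(4N_j)$ now give
$$M_{jj}\ge\sum_{k=N_j}^{2N_j-1}m_j\Big(1-\frac{Ck}{4N_j}\Big)-\frac{U}{L^2}\ge\Big(\frac14-m_j\Big)\Big(1-\frac{3C}8\Big)-\frac U{L^2}.$$
Since $1-3C/8>0.4$, we obtain $\operatorname{tr}M\ge(0.1-o(1))L-U/L$.

Combining this with (20) and Proposition 6 yields
$$\frac U{V^*}\ge(0.1-o(1))\frac{\log_2\kappa}{K+1}.$$
The theorem follows because $0.1/\ln2>1/7$. $\square$

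The unprofitable bundles matter in this argument even though they earn the manager nothing. They make every feature set reachable almost instantly and at almost no net loss. The program consequently cannot assign a large value $w(1,S)$ to any feature set without raising its objective.

**Corollary 1.** *Let $K\ge1$. In every market, the supremum of $\inf_\Psi U_\Psi/V^*$ over instances satisfying Assumption 1 is $\Theta(1+(\ln\kappa)/K)$, where $\Psi$ ranges over bases of size $K$. The supremum over all markets and all such instances with at most $n$ features is $\Theta(1+(\ln n)/K)$.*

*Proof.* The first statement follows from Theorems 2 and 3 together with $U_\Psi\ge V^*$. Theorem 2 also gives the upper bound in the second.

For the remaining lower bound, we count features. The construction has $J\le L^4p_1$ modules and at most $J^2+J$ blocks. Since $z(F)\le2cJ$, it needs at most $J^2+J+z(F)/u=O(J^2)$ features.

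Take $\beta=1$, $\lambda=k$, and $\vartheta\equiv1-1/k$. Then $\kappa=(k+1)/2$. Moreover $\Gamma(k)>(k+1)/2=\rho_1$, so $p_1\le k$. For large $k$, the instance therefore has at most $k^3$ features. Choose $k=\lfloor n^{1/3}\rfloor$ for large $n$, and use $U_\Psi\ge V^*$ for bounded $n$. $\square$

### 7.4. Complementary Features

Our last result shows that Assumption 1 cannot simply be dropped from the upper bounds. Its proof is in Appendix B.

**Proposition 7.** *Fix any market, any $K\ge0$, and any $J\ge1$. There is an instance with $2K+4$ features, superadditive $\tau$, and nonsubmodular $z$ such that $U_\Psi\ge JV^*$ for every basis $\Psi$ of size $K$.*

## 8. Conclusion

Under submodular revenues, one market statistic governs the worst-case accuracy of optionality multipliers. The original approximation has worst-case gap $\kappa$. With $K\ge1$ further multipliers, the best worst-case gap has order $1+(\ln\kappa)/K$, whether the basis is fixed by the market or fitted to the instance.

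These results do not conflict with the numerical findings of Adelman and Mancini (2014), whose default market has $\kappa\approx18$. Our extremal instances combine thin margins with strongly superadditive development times. Theorem 1 is exact for every $\kappa$, but the constants in Theorems 2 and 3 are not optimized, and those theorems are informative only for large $\kappa$.

Three questions remain. The first is the leading constant as $(\ln\kappa)/K$ grows. The second is how quickly the gap approaches one when $K$ is much larger than $\ln\kappa$. The third concerns policies: for $K\ge1$ we have analyzed the linear programming bound, but not the policy that acts greedily with respect to its optimal solution.

## Appendix A: Proof of Theorem 1(ii)

Take $n$ features with additive $z$. Each has duration $t$ and margin $1$ when released alone. A bundle with several features takes time $T|\phi|$, where $T$ exceeds every single-feature duration and is large enough to make the bundle's margin negative. Let $\omega$ be the shortest single-feature duration, and let $z_0\to0$ throughout. Recursion (7) and Proposition 1(iii) give
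$$A_1(\emptyset)\ge\sum_{i=0}^{n-1}e^{-i\gamma t},\qquad W^*\le\frac1{1-e^{-\Gamma(c+1)t}}.$$
As $c\to\infty$, we have $\Gamma(c+1)\to\beta+\lambda$. Letting $n\to\infty$ and then $t\to0$ shows that the supremum of $U_0/V^*$ is at least $\kappa$. If instead we fix $n$, take $t=(\gamma(\beta+\lambda))^{-1/2}$, and let $\kappa\to\infty$, the resulting lower bound tends to $n$.

For the policy, fix $\epsilon\in(0,1)$ and put $I:=1/(1-e^{-\gamma t})$. Add one feature with margin $m_0=(1-\epsilon)I$ and a duration $t_0$ satisfying $e^{-\gamma t_0}<\epsilon$. Then $W^*\ge m_0$.

By (8), the policy releases only single features. At $y=1$ it releases all of them, since their margins are positive. An adjacent interchange in (7) shows that it orders them by nonincreasing $m/(1-e^{-\gamma\tau})$. The new feature has index below $I$, so it comes last as long as no shock occurs.

No reward is positive once $Y\le c/(c+\max\{1,m_0\})$. As $c\to\infty$, the probability that the first shock leaves $Y$ above this level tends to zero. Total rewards are always at most $n+m_0$. The limit superior of the policy's gain is therefore at most
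$$\sum_{i=0}^{n-1}e^{-i(\beta+\lambda)t}+e^{-n(\beta+\lambda)t}m_0.$$
Letting $n\to\infty$, $t\to0$, and $\epsilon\to0$, in that order, shows that the supremum of $V^*/V_\Theta$ is at least $\kappa$. Part (i) and $V^*\le U_0$ give the matching upper bounds. $\square$

## Appendix B: Proof of Proposition 7

Let $c=1$ and $L=K+2$. The laws of $Y(t)$ for $t>0$ have the same null sets, and each gives positive mass to every interval $(0,\epsilon)$. Choose $1=y_0>y_1>\dots>y_L>0$ so that every interval $(y_j,y_{j-1}]$ has positive mass. Then choose $t$ with $e^{-\gamma t}(1+1/y_L)\le1$, and let $\pi$ be the law of $Y(t)$.

The functions $h_j(y):=(y/y_j-1)^+$ are linearly independent in $L^1(\pi)$, as one sees by examining the intervals from the lowest upward. Put $o_j:=P_th_j(1)$, so that $o_j\le e^{-\gamma t}/y_j<1$.

Take features $u_j,u_j'$ for $j=1,\dots,L$, and provisionally set
$$z(S):=e^{\gamma t}\sum_j\Big[(1-o_j)\mathbf 1\{u_j\in S\}+y_j^{-1}\mathbf 1\{u_j,u_j'\in S\}\Big].$$
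Single features and waiting take time $t$. Larger bundles take time $T|\phi|$, where $T\ge t$ and $e^{-\gamma T}z(F)\le1$.

We first show that $W^*=0$. Stopping is at least as good as starting a larger bundle, so consider single-feature releases, one pair at a time. If $u_j$ is started first, at time $s$, its reward is at most $-o_je^{-\beta s}$. A later release of $u_j'$ then has conditional expected reward at most $o_je^{-\beta s}$. If $u_j'$ is started first, its reward is $-e^{-\beta s}$. A later release of $u_j$ then has conditional expected reward at most $e^{-\beta s}e^{-\gamma t}(1+1/y_j)\le e^{-\beta s}$. No pair contributes a positive expected gain.

Now let $w$ be feasible and of the form (4), and write $w_j:=w(\cdot,\{u_j\})$. Constraint (2) and $w\ge0$ give $w_j\ge h_j$ and
$$w(1,\emptyset)\ge-o_j+P_tw_j(1)=e^{-\beta t}\|w_j-h_j\|_{L^1(\pi)}.$$
Fix bounded linear functionals $\ell_i$ on $L^1(\pi)$ with $\ell_i(h_j)=\mathbf 1\{i=j\}$. The matrix $(\ell_i(w_j))$ has rank at most $K+1<L$. It is singular, so some entry differs from the corresponding entry of the identity by at least $1/L$. Hence
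$$w(1,\emptyset)\ge\eta:=\frac{e^{-\beta t}}{L\max_i\|\ell_i\|}>0,$$
and $\eta$ does not depend on $\Psi$.

Finally, add $\epsilon|S|$ to $z(S)$ and take $z_0=\epsilon$, so that $g$ is positive and strictly increasing. This only tightens (2), so $U_\Psi\ge\eta$ still holds. By (1), $V^*\le(2L+1)\epsilon$. Taking $\epsilon$ small proves the result. $\square$

## References

Adelman, D., A. J. Mancini. 2014. Dynamic release management of product features. Working paper, University of Chicago Booth School of Business, version of October 13.

Adelman, D., A. J. Mancini. 2016. Optimality of quasi-open-loop policies for discounted semi-Markov decision processes. *Math. Oper. Res.* 41(4) 1222–1247.

Agnetis, A., R. Leus, E. Perneel, I. Salvadori. 2025. The unreliable job selection and sequencing problem. arXiv:2511.17105.

Chekuri, C., J. Vondrák, R. Zenklusen. 2014. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.* 43(6) 1831–1879.

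de Farias, D. P., B. Van Roy. 2003. The linear programming approach to approximate dynamic programming. *Oper. Res.* 51(6) 850–865.

Dean, B. C., M. X. Goemans, J. Vondrák. 2008. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Math. Oper. Res.* 33(4) 945–964.

Dughmi, S., Y. H. Kalayci, V. Livanos, A. Prasad. 2026. Batched Pandora's box. arXiv:2609.04059.

Eren, S. S., C. Maglaras. 2010. Monopoly pricing with limited demand information. *J. Revenue Pricing Management* 9 23–48.

Fan, K., A. J. Hoffman. 1954. Lower bounds for the rank and location of the eigenvalues of a matrix. *National Bureau of Standards Applied Mathematics Series* 39 117–130.

Gupta, A., V. Nagarajan, S. Singla. 2017. Adaptivity gaps for stochastic probing: Submodular and XOS functions. *Proc. 28th ACM-SIAM Sympos. Discrete Algorithms*, 1688–1702.

Schweitzer, P. J., A. Seidmann. 1985. Generalized polynomial approximations in Markovian decision processes. *J. Math. Anal. Appl.* 110(2) 568–582.
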